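# Which Wiring Graphs Make Co-Design Sensitivity Compositional Almost Everywhere?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangential co-design estimates the sensitivity of a system by composing the tangent cones of its blocks. We ask what the wiring graph alone guarantees about this estimate. We consider connected diagrams of arbitrary closed monotone design problems on Euclidean boxes, with fixed parameters and a constant offset on each scalar wire. "Almost everywhere" refers to almost every offset and almost every boundary point of the system's feasible set. On every graph, the composed cone is almost everywhere contained in the true tangent cone. The two are almost everywhere equal for all choices of blocks if and only if the graph is a tree with at most one loop added at each block. At points where all wires have positive shadow prices, the corresponding condition is that no block lies on two cycles. On a general graph, $C^{\beta+1}$ constraints with a blockwise constraint qualification suffice, where $\beta$ is the largest cycle rank of a 2-edge-connected component. For each $\beta\ge1$ there is a graph on which $C^\beta$ does not suffice.

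**Index Terms:** Co-design, sensitivity analysis, tangent cones, chain rule, Sard's theorem.

## I. Introduction

Monotone co-design models a subsystem as a design problem (DP), the set of functionality–resource pairs it can realize. Wiring DPs together gives a co-design problem (CDP) [2], [3]. Bonomi et al. [1] recently equipped this framework with a first-order calculus. They replace each DP by a tangent cone, its tangential DP (TDP), and compose these cones along the original wires. They prove exactness for one operation at a time, under hypotheses such as semidifferentiability and convexity, and leave system-level guarantees open. Their composition involves a union over all internal realizations and is not associative.

Related chain rules also rely on regularity. Pointwise rules for set-valued maps impose conditions such as calmness on the coupled system [4], [5]. Generic qualification results assume either smoothness growing with the number of variables [6] or semialgebraic or definable data [7], [8]. Definability also underlies the adjoint formulas of [9], which can fail without it. Almost-everywhere chain rules exist for Lipschitz and pointwise Lipschitz maps [10], [11], but there the intermediate variable is a given function of the input. In co-design it is selected by optimization and may vary wildly.

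Monotone functions are differentiable almost everywhere with no further hypothesis. Does monotonicity likewise give the *chain rule* almost everywhere?

We show that the answer depends on the wiring graph, and we determine the graphs for which it is yes.

### A. Problem setup

We consider connected CDPs whose blocks are closed DPs in bounded Euclidean boxes. Parameters are fixed, although a parameter on which a block depends monotonically can be treated as a port. All wires are scalar, so a vector connection counts as several wires.

Each wire $e$ carries a constant *offset* $s_e$ and imposes $r_e=f_e+s_e$. A negative offset is a safety margin. Offsets play the role of the constraint perturbations of [6] and the bias parameters of [12]. They cannot be omitted, even for a single wire (Example 3.3).

Let $W_s\subseteq\mathbb R^n$ be the system's feasible set, and let $C_s(z)$ be the composition of the local TDPs at $z\in W_s$. We say that the CDP *commutes* at $(z,s)$ if $C_s(z)=T_{W_s}(z)$ for every order of composition. *Almost every* $(z,s)$ means Lebesgue-almost every $s$ and, with respect to surface measure, almost every $z\in\partial W_s$. This boundary contains the Pareto front.

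### B. Main results

The *cores* of the wiring graph are the components left after deleting its bridges. The *price* of a wire is the marginal value of its offset.

**C1.** For all closed blocks and all graphs, $C_s(z)\subseteq T_{W_s}(z)$ almost everywhere (Theorem 3.2).

**C2.** Every CDP on a given graph commutes almost everywhere if and only if each core has at most one wire. The same graphs are characterized without offsets: they are those on which $T_{W_0}(z)\subseteq C_0(z)$ always holds at almost every boundary point (Theorem 5.4).

**C3.** If only points with positive wire prices are considered, the necessary and sufficient condition is that each core has at most one cycle (Theorem 5.4).

**C4.** Other cores need regularity only in their own blocks. For a core of cycle rank $\beta$, convexity suffices, and so do $C^{\beta+1}$ constraints satisfying Abadie's qualification blockwise. With positive wire prices, $C^\beta$ suffices (Theorem 4.2). Both exponents are optimal as functions of $\beta$ (Corollary 5.5).

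Whenever we prove commutation, one suitable internal realization gives the whole cone, up to closure. The counterexamples develop the constructions of Whitney [13] and Grinberg [14]. The additional difficulty is to make them survive independent translations of the blocks.

## II. Preliminaries

### A. Notation and conventions

We write $T_A(x)$ for the Bouligand tangent cone [15, Definition 6.1] and $\mathcal H^k$ for Hausdorff measure. The all-ones vector is $\mathbf 1$, and $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$. A set $A\subseteq\mathbb R^k$ is *upper* if $A+\mathbb R^k_+=A$. Tangent cones of upper sets are upper.

Graphs are finite undirected multigraphs. Loops and pairs of parallel edges count as cycles. The cycle rank $\beta(H)$ of a connected graph is its number of edges, minus its number of vertices, plus one. A *bond* is the set of edges joining two complementary vertex sets that both induce connected subgraphs.

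### B. Background on monotone co-design

*Blocks.* Each block $v\in\mathcal V$ has a nonempty set $P_v$ of scalar ports and a nonempty closed DP $\mathbf d_v$. We negate all functionality coordinates, so that $\mathbf d_v$ is upper relative to its box. Put
$$U_v:=\mathbf d_v+\mathbb R_+^{P_v},\qquad T_v(x_v):=T_{U_v}(x_v).$$
For $x_v\in\mathbf d_v$, this cone is the TDP of [1, Sec. III]. We call any sum of a nonempty compact set and the orthant a *block*. A union or intersection of DPs is treated as one block with its own tangent cones.

*Wires.* The wires $e\in\mathcal E$ are disjoint pairs of ports. They form the connected wiring graph $G=(\mathcal V,\mathcal E)$. The remaining ports form the nonempty set $X$ of external ports. Let $n=|X|$, $m=|\mathcal E|$ and $N=n+m$. Define $L:\prod_v\mathbb R^{P_v}\to\mathbb R^X\times\mathbb R^{\mathcal E}$ by
$$(Lx)_a=x_a\quad(a\in X),\qquad (Lx)_e=x_a+x_{a'}\quad(e=\{a,a'\}),$$
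and set
$$W:=L\Big(\prod_vU_v\Big),\qquad W_s:=\{z\mid(z,s)\in W\}.$$
The set $W$ is again a block. A *realization* of $w\in W$ is a point $x\in\prod_vU_v$ with $Lx=w$. The realizations of the points of a compact set form a compact set.

At $s=0$, the lower bounds at the two ends of a wire confine it to its box. Hence $W_0$ is the system DP of [1] plus the orthant, and for $z$ in the system box our realizations are those of [1].

*Composed cones.* For a realization $x$, let
$$Q(x):=L\Big(\prod_vT_v(x_v)\Big),\qquad \Lambda(x):=\{\delta z\mid(\delta z,0)\in Q(x)\}.$$
Both are upper cones.

Following [1, Sec. IV], $C_s(z)$ is computed by assembling the diagram in steps. A step places subdiagrams in parallel and closes some wires, imposing $\delta x_a+\delta x_{a'}=0$ on each. It then takes the closure of the union of the resulting cones over all compatible operating points. Every statement below about $C_s(z)$ holds for every order of assembly.

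For $p\in\mathbb R^N$, let $p_v$ be the restriction of $L^\top p$ to $P_v$. Thus both ends of a wire $e$ receive the weight $p_e$.

**Lemma 2.1 (Bounds valid in every order).** *Let $z\in W_s$.*

(a) *Every realization $x$ of $(z,s)$ satisfies $\operatorname{cl}\Lambda(x)\subseteq C_s(z)$.*

(b) *Suppose $\langle p_v,\cdot\rangle\ge0$ on $T_v(x_v)$ for every $v$ and every realization $x$ of $(z,s)$. Then $\langle p_X,\cdot\rangle\ge0$ on $C_s(z)$.*

*Proof.* For (a), choose at each step the operating points induced by $x$.

For (b), every operating point entering the computation is induced by a realization of $(z,s)$. Consider the weighted inequality on the open ports of a subdiagram. It survives products, unions and closures. It also survives closing a wire, whose ends have equal weights and opposite variations. ∎

If $z\in\operatorname{int}W_s$, take a realization of $(z-\varepsilon\mathbf 1,s)$ and raise its external coordinates by $\varepsilon$. The result has $\Lambda(x)=\mathbb R^n$. Only boundary points are therefore in question.

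### C. Background on upper sets

Let $U\subseteq\mathbb R^k$ be nonempty, closed, upper and bounded below. The function
$$\sigma_U(x):=\min\{t\mid x+t\mathbf 1\in U\}$$
is nonincreasing and Lipschitz, and $\sigma_U(x+t\mathbf 1)=\sigma_U(x)-t$. Moreover, $U=\{\sigma_U\le0\}$ and $\partial U=\{\sigma_U=0\}$. Hence
$$\Phi_U:\mathbf 1^\perp\to\partial U,\qquad \Phi_U(y):=y+\sigma_U(y)\mathbf 1,$$
is bi-Lipschitz with inverse $\Pi$. A set $Z\subseteq\partial U$ is *negligible* if $\mathcal H^{k-1}(Z)=0$, or equivalently if $\Pi Z$ is null.

A point $x\in\partial U$ is *regular* if $\sigma_U$ is differentiable there. Its *price* is $p=-\nabla\sigma_U(x)$. Then $p\ge0$, $\langle p,\mathbf 1\rangle=1$, and
$$T_U(x)=\{d\mid\langle p,d\rangle\ge0\},\qquad \operatorname{range}D\Phi_U(\Pi x)=p^\perp.$$
By Rademacher's theorem, the nonregular points are negligible.

Let $I$ be a nonempty set of coordinates, and let $Z_y$ be the slice of a Borel set $Z\subseteq\partial U$ at the value $y$ of the other coordinates. The coarea formula [16, 3.2.22] gives
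$$\int\mathcal H^{|I|-1}(Z_y)\,dy=\int_Z\frac{\|p_I\|}{\|p\|}\,d\mathcal H^{k-1}.\tag{1}$$

## III. Prices and spurious directions

We begin with the usual envelope argument (compare [17]): a system price supports every block at every realization.

**Lemma 3.1 (Prices support the blocks).** *Let $w\in\partial W$ be regular with price $p$, and let $x$ realize $w$. Then $\langle p_v,\cdot\rangle\ge0$ on $T_v(x_v)$ for every $v$. In particular, $Q(x)\subseteq T_W(w)$.*

*Proof.* Move $x_v$ along a sequence defining $\delta x_v\in T_v(x_v)$ and keep the other blocks fixed. The images under $L$ stay in $W$. Hence $L(0,\dots,\delta x_v,\dots,0)\in T_W(w)$. ∎

**Theorem 3.2 (Inclusion almost everywhere).** *For every CDP, almost every $(z,s)$ is a regular point of $\partial W$ whose price satisfies $p_X\neq0$. At every such point,*
$$C_s(z)\subseteq T_{W_s}(z)=\{\delta z\mid\langle p_X,\delta z\rangle\ge0\}.$$

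*Proof.* We have $\partial W_s\times\{s\}\subseteq\partial W$. Apply (1), with $I=X$, to the points that are nonregular or have $p_X=0$. The right side vanishes, which proves the first claim.

At the remaining points, $\sigma_W(\cdot,s)$ has the nonzero gradient $-p_X$, which gives the formula for $T_{W_s}(z)$. The inclusion follows from Lemmas 3.1 and 2.1(b). ∎

**Example 3.3 (Offsets are needed).** Let $g:[0,1]\to[0,1]$ be an increasing homeomorphism with $g'=0$ almost everywhere. Connect $\{g(f)\le q\}$ and $\{q\le g(r)\}$ with zero offset. The system is $f\le r$. At almost every point of its Pareto front, the TDPs are $\{\delta q\ge0\}$ and $\{\delta q\le0\}$. Their composition is all of $\mathbb R^2$.

## IV. Commutation almost everywhere

We turn to the reverse inclusion. Where smoothness is needed, the following weak form is enough.

**Definition 4.1 (Blocks of class $C^k$).** For $k\ge1$, a block $U$ is *of class $C^k$* if there is a countable family of $C^k$ submanifolds such that each $x\in\partial U$ lies on a member $M$ with $T_xM\subseteq T_U(x)$.

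Semialgebraic blocks are of class $C^k$ for every $k$, by stratification. The class is closed under finite unions. It contains the blocks given by finitely many $C^k$ inequalities that satisfy Abadie's constraint qualification at every feasible point (Appendix A).

**Theorem 4.2 (Commutation from conditions on the cores).** *For almost every $(z,s)$ the following holds. Suppose that each core $H$ satisfies at least one of these conditions:*

(i) *$H$ has at most one wire;*

(ii) *$\beta(H)=1$ and all wires of $H$ have positive price at $(z,s)$;*

(iii) *the blocks of $H$ are convex;*

(iv) *the blocks of $H$ are of class $C^{\beta(H)+1}$;*

(v) *$\beta(H)\ge2$, the blocks of $H$ are of class $C^{\beta(H)}$, and all wires of $H$ have positive price at $(z,s)$.*

*Then some realization $x$ of $(z,s)$ satisfies*
$$\operatorname{cl}\Lambda(x)=C_s(z)=T_{W_s}(z).$$

We first treat trees, then single cores, and then combine the two.

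Call a realization $x$ of a regular point $w$ *exact* if $\operatorname{cl}Q(x)=T_W(w)$. By Lemma 3.1 and upperness, $x$ is exact as soon as $p^\perp\subseteq\operatorname{cl}Q(x)$. In particular, it is exact if $Q(x)$ contains a linear subspace of dimension $N-1$, since that subspace must be $p^\perp$.

### A. Trees

**Lemma 4.3 (Tight realizations).** *Every regular $w\in\partial W$ has a realization with $x_v\in\partial U_v$ for all $v$.*

*Proof.* Root a spanning tree at a block $v_0$ with $p_{v_0}\ne0$. Start from any realization and process the other blocks in order of decreasing depth. At $v$, lower the port leading to its parent as far as $U_v$ permits, and raise the opposite end by the same amount.

This preserves feasibility and $Lx$. It puts $x_v$ on $\partial U_v$, and later steps do not change $x_v$. Finally, $x_{v_0}\in\partial U_{v_0}$ by Lemma 3.1. ∎

**Lemma 4.4 (Trees avoid negligible sets).** *Let $G$ be a tree and let $Z_v\subseteq\partial U_v$ be negligible. Outside a negligible set, every $w\in\partial W$ has an exact realization with $x_v\in\partial U_v\setminus Z_v$ for all $v$.*

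*Proof.* The case $N=1$ is trivial. Otherwise, add the nonregular points to each $Z_v$. Define
$$F\big((y_v)_v\big):=\Pi L\big((\Phi_{U_v}(y_v))_v\big).$$
Since $|\mathcal V|=m+1$, the domain of $F$ has dimension
$$\sum_v(|P_v|-1)=n+2m-|\mathcal V|=N-1.$$
Thus $F$ is a Lipschitz map between spaces of equal dimension.

The set $Y$ on which some $\Phi_{U_v}(y_v)$ belongs to $Z_v$ is null, and $F$ is differentiable outside $Y$. By the area formula [16, 3.2.3], the set $F(Y\cup\{\det DF=0\})$ is null.

Let $w$ be regular with $\Pi w$ outside this set, and write a tight realization as $x_v=\Phi_{U_v}(y_v)$. Then $F(y)=\Pi w$, so $y\notin Y$ and $DF(y)$ is invertible. Therefore $L\big(\prod_v\operatorname{range}D\Phi_{U_v}(y_v)\big)$ is an $(N-1)$-dimensional subspace of $Q(x)$. ∎

### B. Single cores

A cycle adds one internal degree of freedom. We control it with a classical fact from the Denjoy–Young–Saks theory [18, Ch. IX], proved in Appendix B in the form we need.

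**Lemma 4.5 (Finite derived numbers).** *Let $\tau$ be a measurable real function on a measurable set $A\subseteq\mathbb R^k$, and let $u\ne0$. For almost every $y\in A$ there are $h_j\downarrow0$ with $y+h_ju\in A$ and $\tau(y+h_ju)-\tau(y)=O(h_j)$.*

**Proposition 4.6 (Exactness for one core).** *Suppose $G$ is a single core. Outside a negligible set, every regular $w\in\partial W$ at which $G$ satisfies one of* (i)–(v) *has an exact realization.*

*Proof.* If $G$ has no wire, then $L$ is the identity. Item (iii) follows from $T_{L(U)}(Lx)=\operatorname{cl}L(T_U(x))$ for convex $U$ [15, Theorem 6.43].

*One cycle, items (i) and (ii).* Number the blocks $v_1,\dots,v_m$ along the cycle. Let $v_i$ have wire ports $a_i,a_i'$, and let $e_i=\{a_i',a_{i+1}\}$ with $a_{m+1}=a_1$. We use only that $e_1,\dots,e_{m-1}$ have positive prices. For a loop this is no condition.

Write $\Phi=\Phi_W$ and define
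$$\tau(y):=\min\{x_{a_1}\mid x\text{ realizes }\Phi(y)\}.$$
By compactness, the minimum is attained and $\tau$ is lower semicontinuous. For almost every $y$, Lemma 4.5 applies to all $u$ in a countable dense subset of $\mathbf 1^\perp$.

Fix such a $y$ for which $w=\Phi(y)$ is regular and satisfies the price condition. Let $x$ attain $\tau(y)$. Given $u$ and its sequence $h_j$, let $x^j$ attain $\tau(y+h_ju)$, and put $\Delta^j=(x^j-x)/h_j$. Then
$$L\Delta^j\to D\Phi(y)u.$$
So the external coordinates of $\Delta^j$ and its sums on wires are bounded. The coordinate $\Delta^j_{a_1}$ is bounded by the choice of $h_j$.

We use the following observation. Let $a$ be a port of $v$ with positive price, and suppose all other coordinates of $\Delta_v^j$ are at most a constant $c$. Then $\Delta^j_a$ is bounded below. Otherwise, for every $R$, the vector with entry $-R$ at $a$ and $c$ elsewhere dominates $\Delta_v^j$ infinitely often. By upperness it lies in $T_v(x_v)$, contradicting Lemma 3.1 for large $R$.

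The upper bound at $a_1$ now gives a lower bound at $a_1'$, and hence an upper bound at $a_2$. Continuing, we obtain upper bounds at $a_2,\dots,a_m$. In the other direction, $\Delta^j_{a_m'}$ is bounded because $\Delta^j_{a_1}$ is. The same argument gives lower bounds at $a_m,\dots,a_2$.

Thus $\Delta^j$ is bounded. Any cluster point lies in $\prod_vT_v(x_v)$, so $D\Phi(y)u\in Q(x)$. These vectors are dense in $p^\perp$, and $x$ is exact.

*Smooth blocks, item (iv).* Write $\beta=\beta(G)$. Take a tight realization $x$ and manifolds $M_v\ni x_v$ from Definition 4.1. Since $-\mathbf 1\notin T_v(x_v)$, we have $\dim M_v\le|P_v|-1$. Hence $M=\prod_vM_v$ satisfies
$$\dim M\le n+2m-|\mathcal V|=N-1+\beta.\tag{2}$$

Sard's theorem [19] states that a $C^k$ map from a $d$-manifold to $\mathbb R^l$ has a null set of critical values if $k\ge\max\{1,d-l+1\}$. It applies to $\Pi L|_M$, and only countably many $M$ occur. Outside a negligible set of points $w$, the subspace $L(T_xM)\subseteq Q(x)$ therefore has dimension $N-1$.

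*Smooth blocks with positive prices, item (v).* If (2) is strict, the same argument needs only $C^\beta$. If equality holds, Lemma 3.1 gives $T_{x_v}M_v=p_v^\perp$ for every $v$.

In that case, a vector $\lambda$ orthogonal to $L(T_xM)$ satisfies $\lambda_v=c_vp_v$ for scalars $c_v$. A wire of positive price forces the scalars at its two ends to agree. By connectedness, $\lambda\in\mathbb Rp$. So $L(T_xM)$ again has dimension $N-1$. ∎

### C. Assembling the cores

*Proof of Theorem 4.2.* View each core $H$ as a diagram whose bridge ends are external, and let $W_H$ be its set $W$. Now regard $W_H$ as a single block, with the offsets of $H$ as additional external ports. The bridges join these blocks in a tree diagram, which produces the original set $W$.

Let $Z_H\subseteq\partial W_H$ consist of the nonregular points and the exceptional points of Proposition 4.6. By Lemma 4.4, every $w\in\partial W$ outside a negligible set has an exact realization $(w_H)_H$ in the tree diagram with $w_H\in\partial W_H\setminus Z_H$.

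Suppose the hypotheses hold at $w$. If $H$ has a wire of positive price, Lemma 3.1 shows that the price of $w_H$ is a positive multiple of the weight vector that $p$ induces on $W_H$. The price conditions therefore pass from $w$ to $w_H$. Consequently, each $w_H$ has an exact realization. By continuity of linear maps, these combine into an exact realization $x$ of $w$.

An upper set contains the interior of its closure. Hence $Q(x)$ contains $\{d\mid\langle p,d\rangle>0\}$, and $\Lambda(x)$ contains $\{\delta z\mid\langle p_X,\delta z\rangle>0\}$. By (1), almost every $(z,s)$ avoids the negligible set above. Lemma 2.1(a) and Theorem 3.2 complete the proof. ∎

### D. Fixed offsets

For the graphs of item (i), one inclusion needs no perturbation.

**Proposition 4.7 (No missing directions).** *Suppose each core has at most one wire. For every $s$ and $\mathcal H^{n-1}$-almost every $z\in\partial W_s$, some realization satisfies $T_{W_s}(z)\subseteq\operatorname{cl}\Lambda(x)$.*

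*Proof.* If $n=1$, then $T_{W_s}(z)=\mathbb R_+\subseteq\Lambda(x)$. Let $n\ge2$. It suffices to treat the regular points of $\partial W_s$ whose price is positive at a given external port $a_0$. Write $z=(t,y)$ with $t=z_{a_0}$. By (1) with $I=\{a_0\}$, we may discard any null set of values $y$. The projection $Y$ of $W_s$ to the $y$-coordinates is upper, so its boundary is null. We work in $\operatorname{int}Y$.

Without its loops, $G$ is a tree. Root it at the block $v_0$ containing $a_0$. Let $a(v)$ be the port of $v$ leading to its parent, with $a(v_0)=a_0$. Let $\pi_v(y)$ be the least value of $x_{a(v)}$ for which the subdiagram of $v$ and its descendants is feasible, given $y$ and $s$. These functions are finite, lower semicontinuous and nonincreasing on $\operatorname{int}Y$. Coordinatewise monotone functions are Fréchet differentiable almost everywhere [20].

Assign $\pi_v(y)$ to $a(v)$ and, for $v\neq v_0$, assign $s_e-\pi_v(y)$ to the other end of its wire $e$. Each block is then feasible for some value of its loop, if it has one. Indeed, in an assignment attaining $\pi_v(y)$, every child $v'$ has $x_{a(v')}\ge\pi_{v'}(y)$. Our assignment therefore only raises ports of $v$.

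At each block with a loop, choose the least feasible value $\tau_v(y)$ at one end of the loop. This is a lower semicontinuous function of the block's nonloop ports, so it is measurable in $y$. We obtain a realization $x(y)$ of $((\pi_{v_0}(y),y),s)$.

For almost every $y$ and all $u$ in a countable dense set, Lemma 4.5 gives each block a sequence $h_j\downarrow0$ along which
$$\big(x_v(y+h_ju)-x_v(y)\big)/h_j$$
converges to an element of $T_v(x_v(y))$. The sequences depend on $v$. However, the limits at nonloop ports are ordinary derivatives, so they match across wires. Hence $(D\pi_{v_0}(y)u,u)\in\Lambda(x(y))$.

Finally, $W_s$ is the epigraph of $\pi_{v_0}$, and a positive price at $a_0$ forces $t=\pi_{v_0}(y)$. Thus $T_{W_s}(z)$ is the epigraph of $D\pi_{v_0}(y)$, which lies in $\operatorname{cl}\Lambda(x(y))$. ∎

## V. Counterexamples and classification

We now show that the conditions on the graph are necessary. All blocks in this section are defined by at most two inequalities on a box and satisfy the Mangasarian–Fromovitz constraint qualification (MFCQ) at every feasible point. The system has one functionality $f$ and one resource $r$.

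The examples use the following function, constructed in Appendix C.

**Lemma 5.1 (Critical points that survive translation).** *Let $b\ge2$ and $0<\eta<1$. There are a number $c>0$, a $\mathbb Z^b$-periodic Borel set $S\subseteq\mathbb R^b$ of density at least $1-\eta$, and a function $\phi(q)=\sum_{j=1}^bg_j(q_j)$ such that:*

(a) *each $g_j$ is nondecreasing and $C^{b-1}$, with $g_j(0)=0$ and $\sum_j\sup g_j'\le\frac12$;*

(b) *for all $q\in\mathbb R^b$ and $\xi\in S$,*
$$\phi(q+\xi)\ge\phi(q)+\phi(\xi),\tag{3}$$
*and equality implies $\nabla\phi(q)=\nabla\phi(q+\xi)=0$;*

(c) *for every $t\in[0,c]$ there is $q\in[0,1]^b$ with $\phi(q)=t$ that gives equality in* (3) *for all $\xi\in S$.*

### A. Bonds

The basic example connects $\{f\le\phi(q)\}$ to $\{\phi(q+\xi)\le r\}$. By Lemma 5.1, part of its Pareto front is a straight segment, although both blocks are insensitive to $q$ at every optimal design on that segment. Since $\phi$ is separable, the example can be spread over any bond.

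**Proposition 5.2 (Failure across a bond).** *Let $G$ have a bond of $b\ge2$ wires, and let $0<\eta<1$. There are a CDP on $G$ with $C^{b-1}$ constraints satisfying MFCQ, and a set $\Sigma\subseteq[-1,1]^m$ containing $0$ and of relative measure at least $1-\eta$, with the following property. For every $s\in\Sigma$, on an open segment of the Pareto front,*
$$T_{W_s}(z)=\{\delta r\ge\delta f\},\qquad C_s(z)=\{\delta f\le0,\ \delta r\ge0\}.$$

*Proof.* Let the bond join $A$ to $A'$ through the wires $e_j=\{a_j,a_j'\}$, with $a_j$ on the side of $A$. Attach $f$ to a block of $A$ and $r$ to a block of $A'$. Choose spanning trees of $A$ and $A'$. Call the external ports and the ends of tree wires *linear*. Every block has a linear port.

Fix $\xi^0\in S\cap[0,1]^b$. Put $h_a(t)=t$ at linear ports, and
$$h_{a_j}(t)=g_j(t),\qquad h_{a_j'}(t)=-g_j(\xi_j^0-t).$$
Put $h_a=0$ at the remaining ports. For a large constant $B>1$, define
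$$\mathbf d_v=\Big\{x_v\in[-B,B]^{P_v}\ \Big|\ \sum_{a\in P_v}h_a(x_a)\ge0\Big\}.$$
The constraint is monotone, so it also holds on $U_v$.

If all linear ports of a block equal $B$, the sum is at least $B-(B+1)/2>0$. Whenever the constraint is active, some linear port can therefore be raised. Adding a small vector pointing into the box verifies MFCQ.

Let $\xi_j=\xi^0_j-s_{e_j}$ and $\Sigma=\{s\in[-1,1]^m\mid\xi\in S\}$. Fix $s\in\Sigma$, and let $\alpha,\alpha'$ be the sums of the offsets on the two trees. With $q_j=x_{a_j}$, summing the constraints over $A$ and over $A'$ gives
$$f\le\phi(q)+\alpha,\qquad r\ge\phi(q+\xi)-\alpha'.$$
By (3), every point of $W_s$ satisfies
$$r\ge f+\phi(\xi)-\alpha-\alpha'.\tag{4}$$

Equality is attained whenever $f-\alpha\in[0,c]$. Take $q$ from Lemma 5.1(c), and split the offsets of the unused wires equally between their ends. Then determine the tree wires, from the leaves toward the external ports, so that all constraints are active. These values are bounded independently of $B$ and $s$, so they fit in the boxes for large $B$. For $f-\alpha\in(0,c)$, we obtain Pareto points with the stated tangent cone.

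At any realization of such a point, every inequality leading to (4) is an equality. All block constraints are active, and Lemma 5.1(b) gives $\nabla\phi(q)=\nabla\phi(q+\xi)=0$. Hence, on each $T_v(x_v)$, the variations of the linear ports have nonnegative sum.

Apply Lemma 2.1(b) with weight one on the linear ports of $A$ and zero elsewhere. This gives $\delta f\le0$ on $C_s(z)$. The same argument for $A'$ gives $\delta r\ge0$. The opposite inclusion follows from Lemma 2.1(a). ∎

### B. Two cycles through one block

A *circulation* assigns values to the wire ports with zero sum on every wire and at every block. Each cycle carries a circulation with values $\pm1$.

**Proposition 5.3 (Failure at positive prices).** *Suppose circulations take arbitrary values at $b\ge2$ ports of one block. There is a CDP on $G$, with $C^{b-1}$ constraints satisfying MFCQ, with the following property. For every $s\in(-1,1)^m$, on an open segment of the Pareto front, all prices are positive and*
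$$T_{W_s}(z)=\{\delta r\ge\delta f\},\qquad C_s(z)\subseteq\{\delta r\ge\delta f+\tfrac14|\delta f|\}.$$

*Proof.* Call the block $v_0$, and let $q\in\mathbb R^b$ collect the values at these ports. Attach $f$ to $v_0$ and $r$ to any block. Choose a $C^\infty$ function $\omega\ge0$ with $\|\nabla\omega\|\le\frac14$ whose zero set is the compact set $\{q\in[0,1]^b\mid\nabla\phi(q)=0\}$.

On the boxes $[-B,B]^{P_v}$, impose $\sum_{a\in P_v}x_a\ge0$ for $v\ne v_0$. At $v_0$, impose the two constraints
$$\sum_{a\in P_{v_0}}x_a\ge\pm\tfrac14\big(f-\phi(q)\big)+\omega(q).$$
After moving all terms to the left, every partial derivative is at least $\frac12$. For large $B$, none of these constraints is active at the top corner of its box. MFCQ follows as before.

Summing over the blocks gives
$$r-f+\sum_es_e\ge\tfrac14|f-\phi(q)|+\omega(q)\ge0.\tag{5}$$
The left side can vanish for every $f\in[0,c]$ and $s\in[-1,1]^m$. To see this, use a spanning tree to make all block sums zero. Then add a circulation that moves $q$ to the point of Lemma 5.1(c) with $\phi(q)=f$. This point satisfies $\omega(q)=0$, and all values can be chosen uniformly bounded.

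Near these points, with $f\in(0,c)$ and $s\in(-1,1)^m$, the set $W$ therefore coincides with $\{w\mid\langle\mathbf 1,w\rangle\ge0\}$. Its price is $\mathbf 1/N$, and $T_{W_s}(z)$ is as stated.

By (5), every realization of such a point has all constraints active and $\omega(q)=0$. Thus $\nabla\phi(q)=\nabla\omega(q)=0$. The sum of the port variations is consequently at least $\frac14|\delta f|$ on $T_{v_0}(x_{v_0})$, and nonnegative at the other blocks. Apply Lemma 2.1(b) once for each sign. ∎

### C. Classification

In the next theorem, a CDP on $G$ may have any closed blocks and any external ports.

**Theorem 5.4 (Graphs that need no regularity).** *Let $G$ be a connected multigraph. The following are equivalent:*

(A1) *$G$ is a tree with at most one loop added at each vertex.*

(A2) *Every CDP on $G$ commutes at almost every $(z,s)$.*

(A3) *Every CDP on $G$ satisfies $T_{W_0}(z)\subseteq C_0(z)$ at almost every $z\in\partial W_0$.*

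*The following are also equivalent:*

(B1) *No vertex of $G$ lies on two distinct cycles.*

(B2) *Every CDP on $G$ commutes at almost every $(z,s)$ at which all wire prices are positive.*

*Both equivalences remain true if the blocks are required to have finitely many $C^1$ constraints satisfying MFCQ.*

*Proof.* Condition (A1) says that each core has at most one wire. Condition (B1) says that each core has cycle rank at most one. Theorem 4.2 and Proposition 4.7 give the implications from (A1) and (B1).

Suppose (B1) fails. A core of cycle rank at least two has a vertex of degree at least three within that core. Each of these ports lies on a cycle, and a cycle through the vertex uses exactly two of them. Two cycles therefore use different pairs of ports, and their circulations have linearly independent restrictions to this vertex. Proposition 5.3 applies with $b=2$ and refutes (B2), (A2) and (A3).

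If (B1) holds and (A1) fails, then $G$ has a cycle of length at least two. Take a spanning tree containing one of its wires. Deleting that wire splits the tree into two sides, and the cycle crosses between them at least twice. Proposition 5.2 then refutes (A2) and (A3). ∎

**Corollary 5.5 (Optimal smoothness).** *For two blocks joined by $\beta+1$ wires, Theorem 4.2(iv) fails with $C^\beta$ in place of $C^{\beta+1}$ when $\beta\ge1$. Theorem 4.2(v) fails with $C^{\beta-1}$ in place of $C^\beta$ when $\beta\ge2$.*

*Proof.* The wires form a bond of size $\beta+1$, and circulations take arbitrary values at $\beta$ ports of either block. Apply Propositions 5.2 and 5.3 and Appendix A. ∎

## VI. Conclusion

For closed monotone blocks and almost every offset, composing sensitivities creates no false direction at almost every boundary point. Whether directions can be lost is decided by the wiring graph. On trees with at most one loop per block, almost-everywhere commutation needs no regularity. On every other graph, it can fail along a segment of the Pareto front for most small offsets. Under the conditions of Theorem 4.2, the order of composition is almost everywhere immaterial and one realization suffices.

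Our results do not cover unordered parameters, or parts of the Pareto front that have zero surface measure. They also leave open the exact smoothness needed by an individual graph. If its largest bond has $b\ge2$ wires, the least sufficient class $C^k$ satisfies $b\le k\le1+\max_H\beta(H)$. These bounds agree, for example, for every bridgeless graph whose vertices split into two induced trees.

## Appendix A. Finite-constraint DPs

Let $\mathbf d$ be defined by finitely many $C^k$ inequalities, including its box bounds. Assume Abadie's qualification: at each feasible point, the tangent cone equals the linearized cone. MFCQ implies this. We show that $U=\mathbf d+\mathbb R^P_+$ is of class $C^k$.

Let $\bar x$ be the top corner of the box. Given $x\in\partial U$, put $x'=\min\{x,\bar x\}\in\mathbf d$ and $O=\{a\mid x_a>\bar x_a\}$. Among the constraints active at $x'$, choose a maximal family with independent gradients that includes the upper bounds indexed by $O$.

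The points where this family is active with independent gradients form a $C^k$ manifold $M'$. Every gradient active at $x'$ annihilates $T_{x'}M'$, so $T_{x'}M'\subseteq T_{\mathbf d}(x')$. The manifold $M=M'+(0,\infty)^O$ contains $x$ and satisfies
$$T_xM=T_{x'}M'+\mathbb R^O\subseteq T_U(x).$$
Only finitely many such manifolds occur. ∎

## Appendix B. Proof of Lemma 4.5

By Lusin's theorem, we may assume that $A$ is compact and $\tau$ is continuous. With $\inf\varnothing=\infty$, define the Borel functions
$$\mu_j(y):=\inf\Big\{\frac{|\tau(y+hu)-\tau(y)|}{h}\ \Big|\ 0<h<\frac1j,\ y+hu\in A\Big\}.$$
The conclusion fails at $y$ exactly when $\mu_j(y)\to\infty$.

Suppose this happens on a set of positive measure. The theorems of Egorov and Fubini give a point $y_0$ and a compact set $E\subseteq\mathbb R$ of positive measure such that the divergence is uniform on $y_0+Eu$. After shrinking $E$, the map $t\mapsto\tau(y_0+tu)$ is injective on $E$.

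For any $R$, split $E$ into finitely many short Borel pieces on which this map expands distances by at least $R$. Their images are disjoint and have total measure at least $R|E|$. Since $\tau$ is bounded, this is impossible for large $R$. ∎

## Appendix C. Proof of Lemma 5.1

We sum smoothed floor functions at rapidly decreasing scales. Put
$$\gamma=b-\tfrac12,\qquad\lambda_i=2^{i^2},\qquad\kappa_i=i^{-2},\qquad\varepsilon_i=\lambda_i^{1-\gamma}-\lambda_{i+b}^{1-\gamma}>0.$$
Let $j(i)\in\{1,\dots,b\}$ be congruent to $i$ modulo $b$. Sums run over $i\ge i_0$, where $i_0$ is large.

Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Writing $\{t\}$ for the fractional part, let
$$\psi_i(t):=\lfloor t\rfloor+\chi\Big(1+\frac{\{t\}-1}{\kappa_i}\Big).$$
This function is smooth and nondecreasing, satisfies $\psi_i(t+1)=\psi_i(t)+1$, and equals $\lfloor t\rfloor$ when $\{t\}\le1-\kappa_i$. Define
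$$\phi(q):=\sum_i\frac{\varepsilon_i}{\lambda_i}\psi_i(\lambda_iq_{j(i)}),\qquad S:=\big\{\xi\ \big|\ 0<\{\lambda_i\xi_{j(i)}\}\le1-2\kappa_i\text{ for all }i\ge i_0\big\}.$$
The set $S$ is periodic. Its density is at least $1-2\sum_i\kappa_i$, which is at least $1-\eta$ for large $i_0$.

*Item (a).* Every term vanishes at zero. For $1\le l\le b-1$, the $l$-th derivative of the $i$-th term is uniformly
$$O(\lambda_i^{l-\gamma}\kappa_i^{-l})=O(\lambda_i^{-1/2}i^{2b}).$$
These bounds are summable, and their sum tends to zero as $i_0\to\infty$.

*Item (b).* Put $t=\lambda_iq_{j(i)}$ and $t'=\lambda_i\xi_{j(i)}$. Since $\xi\in S$,
$$\psi_i(t+t')\ge\psi_i(t+\lfloor t'\rfloor)=\psi_i(t)+\psi_i(t').\tag{6}$$
Summing gives (3). Equality in (3) forces equality in (6) for every $i$. Then $\psi_i$ is constant on $[t+\lfloor t'\rfloor,\,t+t']$, which has positive length. Its derivative vanishes at both endpoints. By periodicity, $\psi_i'(t)=\psi_i'(t+t')=0$.

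*Item (c).* Let $c=\lambda_{i_0-1}^{-\gamma}$. The greedy expansion of $t\in[0,c]$ gives integers $k_i$ with
$$t=\sum_ik_i\lambda_i^{-\gamma},\qquad0\le k_i\le(\lambda_i/\lambda_{i-1})^\gamma=2^{\gamma(2i-1)}.$$
Distribute these digits among the coordinates:
$$q_j:=\sum_{i:\,j(i)=j}k_i/\lambda_i.$$
For large $i_0$, we have $q\in[0,1]^b$. In $\lambda_iq_{j(i)}$, the terms of index at most $i$ are integers. The remaining terms sum to at most
$$\sum_{l\ge b}2^{\gamma(2i+2l-1)-2il-l^2}\le2^{-i}\sum_{l\ge b}2^{\gamma(2l-1)-l^2}\le\kappa_i,$$
again for large $i_0$.

For $\xi\in S$, the fractional parts of $\lambda_iq_{j(i)}$ and $\lambda_i\xi_{j(i)}$ therefore sum to at most $1-\kappa_i$. So (6) is an equality for every $i$. Finally, exchanging sums of nonnegative terms and telescoping gives
$$\phi(q)=\sum_i\varepsilon_i\sum_{\substack{i_0\le l\le i\\ j(l)=j(i)}}\frac{k_l}{\lambda_l}=\sum_l\frac{k_l}{\lambda_l}\,\lambda_l^{1-\gamma}=t.\qquad∎$$
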